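# On the dimension limit for the oracle property in spatial linear models with conditional auto-regressive errors

Claude

*Autonomous unpublished manuscript*

**Summary.** The spatial adaptive lasso selects covariates and neighbourhood orders with the oracle property when their numbers are fixed. We study how fast these numbers may grow when a single Gaussian conditional auto-regression is observed at $n$ sites. Let $s$ be the number of active covariates and $\nu$ the size of the candidate neighbourhood. Under a bounded covariance spectrum and restricted eigenvalue and minimum signal conditions, we construct a randomized estimator that selects the true model and is asymptotically normal with the oracle variance in every contrast, provided that $\nu(s+\log n)=o(n)$. The auto-regressive coefficients need not be sparse. On a square grid with $\nu\log^2 n=o(n)$, the oracle property is attainable over all such designs if and only if $s\nu=o(n)$. The spatial adaptive lasso itself, with its usual tuning and no covariates, loses the property when $\nu\log n=o(n)$ and the number of active orders grows faster than $n^{1/2}$.

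*Keywords*: Conditional auto-regressive model; Diverging dimension; Model selection; Oracle property; Spatial statistics; Stein's identity

## 1. Introduction

A regression for data on a spatial lattice requires two choices: the covariates that enter the mean, and the neighbours on which the error at a site depends (Besag, 1974; Cressie, 1993). On a large grid there are many candidates of both kinds, and usually only one realization of the field. It is then natural to ask how large a model can be selected and fitted as accurately as if its form were known.

For independent data, this oracle property was established by Fan and Li (2001) and Zou (2006). Zhu *et al.* (2010) obtained it for lattice data by means of a spatial adaptive lasso. Their theorem 1 gives a local maximizer of the penalized likelihood that is $n^{1/2}$-consistent, sparse and asymptotically efficient. The numbers of covariates and of neighbourhood orders are fixed there, as are the dimensions in the geostatistical counterpart of Chu *et al.* (2011).

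Later work has enlarged the model in several ways. Cai and Maiti (2020) allowed many covariates with one auto-regressive coefficient. Lam and Souza (2020) selected weight matrices from panel data, and Merk and Otto (2022) and Thakur *et al.* (2026) proposed further methods of neighbourhood selection. Verzelen (2010) gave risk bounds for neighbourhood selection in stationary Gaussian fields.

The closest distribution theory is that of Gupta and Robinson (2018) and Gupta (2023), who let the numbers of regressors and of weight matrices both diverge. With $s$ regressors and $q$ matrices, theorems 3.1 and 3.2 of the latter paper require at least $q^3s^4=o(n)$. These authors treat simultaneous auto-regressions with possibly non-Gaussian errors, so their setting and ours are not nested. In exponential families, the classical theory of maximum likelihood stops at dimension $o(n^{1/2})$ (Portnoy, 1988). Iterated bias reduction reaches dimension $n^{\alpha}$, $\alpha<1$, for smooth functionals under suitable Gaussian approximations (Koltchinskii, 2022).

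We identify the limit for conditional auto-regressive (CAR) errors, under the conditions of Section 4.1. It is governed by the product of the number $s$ of active covariates and the neighbourhood size $\nu$. The oracle property is attainable when $\nu(s+\log n)=o(n)$. On a square grid with $\nu\log^2n=o(n)$, no method attains it over all designs unless $s\nu=o(n)$. Reaching this range requires a different estimator, because penalized likelihood can already fail beyond $n^{1/2}$ active orders. To our knowledge, neither the sufficient condition nor its converse was known. We do not treat the simultaneous model, which Zhu *et al.* (2010) also cover.

The construction draws on several existing ideas. Covariates are selected by the multistage relaxation of Zhang (2013). The precision matrix is estimated by Gaussian integration by parts (Stein, 1981) along a dual vector field. This device is standard in Malliavin calculus (Nualart, 2006) and is related to the temperature formula of Rugh (1997) and to score matching (Hyvärinen, 2005). We then condition on a perturbed sufficient statistic, as Barber and Janson (2022) do for testing, and use the variance bound of Kipnis and Varadhan (1986).

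Section 2 describes the model and Section 3 the estimator. The main results are in Section 4. Section 5 deals with standard errors and cost, Section 6 with the square grid and Section 7 with limitations. Proofs are given in Appendices A–D.

## 2. Spatial linear model

### 2.1. The CAR model

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $l_1$- and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a fixed $n\times p$ design $X$, the responses satisfy

$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma),\qquad \Gamma^{-1}=\Omega=\sigma^{-2}\Big(I-\sum_{k=1}^q\theta_kW_k\Big).\tag{1}
$$

The matrix $W_k$ holds the weights of the neighbours of order $k$. As in Zhu *et al.* (2010), the $W_k$ are symmetric, with zero diagonals and disjoint supports. Put $\gamma=(\theta',\sigma^2)'$ and $\eta=(\beta',\gamma')'$. Everything may depend on $n$.

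### 2.2. Neighbourhood size and natural parameters

We scale the weights so that $\|W_k\|_F^2$ is of order $n$, and define

$$
\nu=\Big\|I+\sum_{k=1}^qW_k^2\Big\|,\qquad \rho=\nu/n .
$$

If the $\|W_k\|$ are bounded, then $\nu\asymp q+1$. On the grid of Section 6, $\nu$ is asymptotically one plus the number of candidate neighbours of a site.

Let $W_0=I$ and $E_k=W_k/\|W_k\|_F$. These matrices are orthonormal for the trace inner product. With $\Omega(u)=\sum_{k=0}^qu_kE_k$ we have $\Omega=\Omega(\omega)$, where $\omega$ determines $\gamma=\gamma(\omega)$ through

$$
\sigma^2=n^{1/2}/\omega_0,\qquad \theta_k=-\sigma^2\omega_k/\|W_k\|_F .\tag{2}
$$

## 3. Model selection

### 3.1. A divergence statistic

For symmetric matrices $A_k$ and a vector $x$, let $Z=Z(x)$ have columns $A_kx$. Put

$$
G=Z'Z,\qquad V=ZG^{-1},\qquad \Pi=I-VZ'.
$$

Let $F(x)$ be the vector of divergences of the columns $V_k$ of $V$. By equation (10) below,

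$$
F(x)=G^{-1}\big(\operatorname{tr}(\Pi A_k)\big)_k-V'\sum_kA_kV_k .\tag{3}
$$

The motivation is that $V'\Omega x=\omega$ when $A_k=E_k$. A formal integration by parts therefore gives $\mathbb EF(\varepsilon)=\omega$, whatever the dimension.

### 3.2. Selection and estimation

Let $\lambda$ and $\tau$ be tuning parameters, let $\kappa$ be the constant of Section 4.1 and put $\ell=\lceil\log_2n\rceil$.

*Step 1 (covariates).* Start from $J_0=\emptyset$. For $i=1,\dots,\ell$, let $b^{(i)}$ minimize

$$
\frac1{2n}|y-Xb|^2+\lambda\sum_{j\notin J_{i-1}}|b_j|,
$$

and put $J_i=\{j:|b^{(i)}_j|>4\kappa\lambda\}$. Select $\hat{\mathcal A}=J_\ell$.

*Step 2 (neighbourhood).* Let the columns of $U$ be an orthonormal basis for the selected covariates. Put $M=I-UU'$, $r=My$ and

$$
\mu(u)=\{U'\Omega(u)U\}^{-1}U'\Omega(u)r .
$$

Compute $V$ and $F$ at $x=r$ with $A_k=ME_kM$, $0\le k\le q$. Starting from $\omega^{(0)}=F$, iterate

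$$
\omega^{(i+1)}=F+V'\Omega(\omega^{(i)})U\mu(\omega^{(i)}).\tag{4}
$$

Put $\tilde\omega=\omega^{(\ell)}$ and $\tilde\Omega=\Omega(\tilde\omega)$, and select $\hat{\mathcal B}=\{k\ge1:|\theta_k(\tilde\omega)|>\tau\}$. Let $\hat\beta$ be the generalized least squares estimate on $\hat{\mathcal A}$ with weight matrix $\tilde\Omega$.

*Step 3 (completing the residual).* With an independent standard normal vector $g$, put

$$
x_0=r-U\mu(\tilde\omega)+U(U'\tilde\Omega U)^{-1/2}g .
$$

*Step 4 (averaging).* Now take $A_k=E_k$ for $k\in\{0\}\cup\hat{\mathcal B}$, and let $T(x)=(x'E_kx)_k$. Draw $T^*\sim N\{T(x_0),n^{-2}I\}$ and put $\Psi(x)=n^2|T(x)-T^*|^2/2$. From $x_0$, run the chain of Barker (1965) that proposes $x^+\sim N(x,h^2I)$ and accepts with probability

$$
\alpha(x,x^+)=[1+\exp\{\Psi(x^+)-\Psi(x)\}]^{-1}.
$$

With $h=n^{-5}$ and $n_*=n^{12}$ steps, set

$$
\hat\omega=n_*^{-1}\sum_{i=1}^{n_*}F(x_i),\qquad \hat\gamma=\gamma(\hat\omega).
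$$

Unselected coefficients are set to 0, and $\hat\eta=(\hat\beta',\hat\gamma')'$. If a required inverse or square root does not exist, we put $\hat\eta=0$.

Step 4 imitates Rao–Blackwellization. The proof compares $F$ with an efficient version of $F$ that depends on the unknown $\Gamma$. Their difference is the divergence of a field tangent to the level sets of $T$, and the chain averages it away whether or not it mixes.

## 4. Asymptotic properties

### 4.1. Notation and conditions

Let $\mathcal A$ and $\mathcal B$ be the supports of the true $\beta$ and $\theta$, with sizes $s$ and $t$. Put $\gamma_1=(\theta_{\mathcal B}',\sigma^2)'$ and $\eta_1=(\beta_{\mathcal A}',\gamma_1')'$. The information matrix of the true submodel is

$$
\mathcal I(\eta_1)=\operatorname{diag}\{X_{\mathcal A}'\Omega X_{\mathcal A},\ \mathcal I(\gamma_1)\},\qquad \mathcal I(\gamma_1)^{-1}=D\,\mathcal I_\omega^{-1}D'.
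$$

Here $D$ is the Jacobian of map (2) and $\mathcal I_\omega$ has entries $\frac12\operatorname{tr}(E_k\Gamma E_l\Gamma)$, both restricted to $\{0\}\cup\mathcal B$.

Fix $\kappa\ge4$, and let $K$ be a sufficiently large constant depending only on $\kappa$.

- **(C.1)** $n/\kappa\le\|W_k\|_F^2\le\kappa n$ for every $k$.
- **(C.2)** The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$.
- **(C.3)** The columns of $X$ have squared norm at most $\kappa n$. Also $|Xu|^2\ge n|u|^2/\kappa$ whenever $|u_{J^c}|_1\le2|u_J|_1$ for some set $J$ of size at most $2s$.
- **(C.4)** $n\lambda^2\ge K\log(p+2)$ and $n\tau^2\ge K\log(q+2)$, and both $n\lambda^2$ and $n\tau^2$ tend to $\infty$. Also $|\beta_j|\ge9\kappa\lambda$ on $\mathcal A$ and $|\theta_k|\ge2\tau$ on $\mathcal B$.

Condition (C.1) is a normalization, and (C.3) is a restricted eigenvalue condition of the kind used by Bickel *et al.* (2009). The weight matrices need not commute.

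### 4.2. Main results

**Theorem 1.** Assume model (1), conditions (C.1)–(C.4) and

$$
\nu(s+\log n)=o(n).\tag{5}
$$

Then the estimator of Section 3.2 has the following properties.

(a) $|\hat\eta-\eta|=O_p[\{(s+t+1)/n\}^{1/2}]$ and $|\hat\eta-\eta|_\infty=O_p[\{\log(s+t+2)/n\}^{1/2}]$.

(b) With probability tending to 1, the supports of $\hat\beta$ and $\hat\theta$ are $\mathcal A$ and $\mathcal B$.

(c) For every deterministic sequence of non-zero $a\in\mathbb R^{s+t+1}$,

$$
\frac{a'(\hat\eta_1-\eta_1)}{\{a'\mathcal I(\eta_1)^{-1}a\}^{1/2}}\xrightarrow{\ \mathrm D\ }N(0,1).
$$

We call (a)–(c) the oracle property. For fixed $p$, $q$ and $\eta$, the choice $\lambda=\tau=n^{-1/4}$ gives the three conclusions of theorem 1 of Zhu *et al.* (2010) for our estimator. Condition (5) also allows $\nu=o(n/\log n)$ when $s=O(\log n)$, and $s=o(n)$ when $\nu$ is bounded. The number $p$ enters only through (C.3) and (C.4), and may exceed $n$.

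The signal level $\{\log(q)/n\}^{1/2}$ cannot be lowered in order when $q\to\infty$. Indeed, let $\vartheta=c\{\log(q)/n\}^{1/2}$. Under condition (5), the $q$ laws with precision $I-\vartheta W_k$ are within Kullback–Leibler divergence $\kappa n\vartheta^2$ of $N(0,I)$ for large $n$. Fano's inequality then excludes consistent selection when $c$ is small.

The next result explains the product $s\nu$ in condition (5). Let $U$ be an orthonormal basis for the columns of $X_{\mathcal A}$, and define

$$
\Lambda_n=\max\big\{\|SU\|_F:\ S\in\operatorname{span}(I,\,W_k:k\in\mathcal B),\ \|S\|_F=1\big\}.
$$

Under (C.1) we always have $\Lambda_n^2\le\kappa s\nu/n$.

**Theorem 2.** Let a sequence of models satisfy (C.1)–(C.4) and $\nu=o(n)$, with the eigenvalues of $\Gamma$ in $[2/\kappa,\kappa/2]$ and $|\theta_k|\ge3\tau$ on $\mathcal B$. Suppose that $\Lambda_n\not\to0$. Then, for these designs and weights, no estimator satisfies (c) along every parameter sequence that has supports $\mathcal A$ and $\mathcal B$ and obeys (C.2) and (C.4). This includes randomized estimators that know both supports.

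Section 6 shows that $\Lambda_n^2$ can be of order $\min(s\nu/n,1)$ on a square grid. Theorem 2 concerns loss of efficiency. The related question of identifying a covariance structure from residuals is studied by Chen (2026).

Finally, consider the spatial adaptive lasso, under the tuning for which Zhu *et al.* (2010) prove asymptotic normality.

**Theorem 3.** Assume model (1) with no covariates, (C.1), (C.2), $\nu\log n=o(n)$ and $t/n^{1/2}\to\infty$. Let $l$ be the log-likelihood and let $\max_{k\in\mathcal B}\tau_k=o_p(n^{-1/2})$. Then no sequence of local maximizers of $l(\gamma)-n\sum_k\tau_k|\theta_k|$ has the oracle property. Neither does the maximum likelihood estimator in the true submodel.

Thus, where theorems 1 and 3 both apply, our estimator has the oracle property although maximum likelihood with known support does not.

## 5. Standard errors and computation

Let $f(v)=1/\min\{\max(|v|,1/\kappa),\kappa\}$ and $\tilde\Gamma=f(\tilde\Omega)$. Let $\hat{\mathcal I}_\omega$ have entries $\frac12\operatorname{tr}(E_k\tilde\Gamma E_l\tilde\Gamma)$ for $k,l\in\{0\}\cup\hat{\mathcal B}$, and let $\hat D$ be the Jacobian at $\hat\omega$.

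**Proposition 1.** Under the assumptions of theorem 1, part (c) remains true when $\mathcal I(\eta_1)^{-1}$ is replaced by

$$
\operatorname{diag}\{(X_{\hat{\mathcal A}}'\tilde\Omega X_{\hat{\mathcal A}})^{-1},\ \hat D\hat{\mathcal I}_\omega^{-1}\hat D'\}.
$$

The procedure uses $\ell$ weighted lasso fits and polynomially many matrix operations and random draws. The step size and length of the chain were chosen to keep the proof short, and are not practical. Steps 3 and 4 are needed only for the efficiency of $\hat\gamma$. Appendix B shows that steps 1 and 2 already select the true model and estimate $\beta$ efficiently.

## 6. Example: the square grid

Take an $n^{1/2}\times n^{1/2}$ grid with unit spacing and free boundary. Let order $k$ correspond to the $k$th smallest distance, and include all distances up to $R$, where $1\le R=o(n^{1/2})$. If $n_k$ lattice vectors have the $k$th length, let $W_k$ be the corresponding adjacency matrix divided by $n_k^{1/2}$.

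All except $o(n)$ sites have a full neighbourhood, so (C.1) holds for large $n$. Since $\|W_k\|^2\le n_k$, we have $\nu\le1+\sum_kn_k$. Evaluating the quadratic form at a constant vector gives $\nu\sim1+\sum_kn_k\asymp R^2$.

**Corollary 1.** On this grid, let $\nu\log^2n=o(n)$, $\tau^2=K\log(n+2)/n$ and $s\le n$. An estimator with the oracle property for all designs and parameters that have $s$ active covariates and satisfy (C.2)–(C.4) exists if and only if $s\nu=o(n)$.

*Proof.* Sufficiency is theorem 1. For necessity, take $\sigma^2=1$ and $\theta_k=\pm3\tau$ for every $k$. By inequality (8) below, some choice of signs gives

$$
\Big\|\sum_k\theta_kW_k\Big\|\le3\tau\{2\nu\log(2n)\}^{1/2}\to0 .
$$

Let $b=\lceil R/2\rceil$. The grid contains at least $cn/R^2$ disjoint square plots of side $b$. Take $p=s$ and $X'X=nI$, with as many columns as possible proportional to indicators of these plots. Choose $\beta$ to satisfy (C.4).

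The matrix $S=I+\sum_kn_k^{1/2}W_k$ is the indicator of pairs of sites within distance $R$, so $\|S\|_F^2\le CnR^2$. Each plot has diameter less than $R$. Its normalized indicator $u$ therefore satisfies $|Su|\ge u'Su=b^2$. Hence $\Lambda_n^2\ge c\min(sR^2/n,1)$, and theorem 2 applies unless $s\nu=o(n)$. ∎

Ordinary plot effects are therefore enough to produce the obstruction. The same choice of signs, with one order for each pair of opposite lags and $R=n^{0.3}$, gives models to which theorems 1 and 3 both apply.

## 7. Discussion

Corollary 1 determines the admissible number of covariates exactly on the square grid when $\nu\log^2n=o(n)$. We do not know whether the term $\nu\log n$ in condition (5) can be weakened.

The positive result uses Gaussian errors, a bounded spectrum and the linearity of the CAR precision matrix in $\omega$. The simultaneous model lacks this linearity, and its dimension limit is left open. Our tuning uses the bound $\kappa$. The results concern coefficients and contrasts, and we have not shown that $\Omega(\hat\omega)$ is positive definite throughout the range (5). A practical substitute for step 4 would also be useful.

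## Appendix A: Preliminary lemmas

Constants $c,C>0$ depend only on $\kappa$, and $n$ is taken sufficiently large. An event is *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$. Condition (C.1) gives

$$
\sum_kE_k^2\preceq\kappa\rho I,\qquad \|\Omega(u)\|\le(\kappa\rho)^{1/2}|u|,\qquad q+1\le\kappa\nu .\tag{6}
$$

In the full model or in the true submodel, direct calculation from map (2) gives

$$
\gamma(u)-\gamma(\omega)=(\omega_0/u_0)D(u-\omega).\tag{7}
$$

By (C.1) and (C.2), $\sigma^2\in[1/\kappa,\kappa]$ and $|\gamma|\le C$. With $\omega_0$ listed last, $n^{1/2}D$ is diagonal apart from its last column $-\sigma^2\gamma$, and its diagonal entries are of exact order 1. Its singular values thus lie in $[c,C]$. So do the eigenvalues of $\mathcal I_\omega$.

We use the Gaussian Poincaré and concentration inequalities, and theorem 4.1.1 of Tropp (2015). The latter states that, for $d_1\times d_2$ matrices $B_i$ and independent standard normal or Rademacher variables $g_i$,

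$$
\mathbb E\Big\|\sum_ig_iB_i\Big\|\le\{2v\log(d_1+d_2)\}^{1/2},\qquad v=\max\Big(\Big\|\sum_iB_iB_i'\Big\|,\Big\|\sum_iB_i'B_i\Big\|\Big).\tag{8}
$$

For $x\sim N(0,\Sigma)$ and a vector field $v$, write $\delta(v)=v'\Sigma^{-1}x-\operatorname{div}v$.

**Lemma 1.** Let $v$ be locally Lipschitz, with $v$ and $\nabla v$ of polynomial growth. Then

$$
\mathbb E\delta(v)^2\le\|\Sigma^{-1}\|\,\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2 .
$$

If $|v|\le a$, $\|\nabla v\|_F\le b$ and $\|\nabla v\|\le\frac12$ almost everywhere, then $\mathbb E\exp\{\delta(v)\}\le\exp(\|\Sigma^{-1}\|a^2/2+b^2)$.

*Proof.* The first bound follows from the identity $\mathbb E\delta(v)^2=\mathbb E\,v'\Sigma^{-1}v+\mathbb E\operatorname{tr}\{(\nabla v)^2\}$ (Nualart (2006), proposition 1.3.1). For the second, $x\mapsto x-v(x)$ is a bi-Lipschitz bijection, so a change of variables gives

$$
1=\mathbb E\exp\{v'\Sigma^{-1}x-\tfrac12v'\Sigma^{-1}v+\log\det(I-\nabla v)\}.
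$$

The logarithmic series gives $\log\det(I-\nabla v)\ge-\operatorname{div}v-\|\nabla v\|_F^2$, which completes the proof. ∎

Write $A(u)=\sum_ku_kA_k$.

**Lemma 2.** Let $A_1,\dots,A_m$ be matrices of a common size, not necessarily square, such that

$$
\|A(u)\|_F\le|u|\ \text{ for all }u,\qquad \sum_kA_kA_k'\preceq\varrho I,\qquad \sum_kA_k'A_k\preceq\varrho I,\tag{9}
$$

where $\varrho\log(2m)\le1$. For standard normal $g$ and $Z=Z(g)$,

$$
\mathbb E\|Z'Z-\mathbb EZ'Z\|\le20\{\varrho\log(2m)\}^{1/2}.
$$

*Proof.* Let $\Theta\le m$ be the supremum of $\mathbb E\|Z\|^2$ over all systems of $m$ matrices, of any size, that satisfy (9). Let $g^*$ be an independent copy of $g$. Symmetrization and a rotation of $(g,g^*)$ through $45^\circ$ give

$$
\mathbb E\|Z'Z-\mathbb EZ'Z\|\le2\,\mathbb E\|Z(g)'Z(g^*)\| .
$$

Given $g$, apply inequality (8) to the $m\times m$ matrices $B_i=Z'Z(e_i)$, where the $e_i$ are coordinate vectors. We have $\sum_iB_iB_i'\preceq\varrho Z'Z$ and $\sum_iB_i'B_i=Y'Y$. Here $Y$ has columns $\tilde A_kg$, and $\tilde A_k$ stacks the blocks $A_k'A_l$, $1\le l\le m$.

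By (9), $\|\tilde A(u)\|_F^2=\sum_l\|A(u)'A_l\|_F^2\le\varrho|u|^2$ and $\sum_k\tilde A_k'\tilde A_k\preceq\varrho^2I$. For a stacked vector $b=(b_l)$,

$$
\sum_k|\tilde A_k'b|^2=\sum_k\Big|\sum_lA_l'A_kb_l\Big|^2\le\varrho\sum_{k,l}|A_kb_l|^2\le\varrho^2|b|^2 .
$$

So the matrices $\varrho^{-1/2}\tilde A_k$ again satisfy (9), and $\mathbb E\|Y\|^2\le\varrho\Theta$. It follows that

$$
\mathbb E\|Z'Z-\mathbb EZ'Z\|\le4\{\Theta\varrho\log(2m)\}^{1/2}.
$$

Since $\mathbb EZ'Z\preceq I$, taking the supremum gives $\Theta\le1+4\Theta^{1/2}$. Hence $\Theta\le25$. ∎

For the rest of this appendix assume that $\rho\log n\to0$. A *regular system* consists of $x\sim N(0,\Sigma)$ in a Euclidean space and at most $q+1$ symmetric operators $A_k$ on that space, with

$$
cI\preceq\Sigma\preceq CI,\qquad c|u|\le\|A(u)\|_F\le C|u|,\qquad \sum_kA_k^2\preceq C\rho I .
$$

Then $\|Z(v)\|_F\le C\rho^{1/2}|v|$ for all $v$, and $H=\mathbb EG$ has eigenvalues in $[c,C]$. Lemma 2, applied to a constant multiple of the $A_k\Sigma^{1/2}$, gives $\mathbb E\|G-H\|\to0$. The singular values of $Z(x)$ are $C\rho^{1/2}$-Lipschitz in $x$. By Gaussian concentration, there are constants $c_0,C_0>0$ for which

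$$
\mathcal G=\{x:3c_0\le\sigma_{\min}(Z)\le\|Z\|\le C_0\}
$$

has probability at least $1-2\exp(-c/\rho)$. This event is overwhelming.

Let $\chi(x)$ equal 0 when $\sigma_{\min}(Z)\le c_0$, equal 1 when $\sigma_{\min}(Z)\ge2c_0$, and be linear in $\sigma_{\min}(Z)$ in between. Put $\bar V=\chi V$, and let $\delta$ be the vector with entries $\delta(\bar V_k)$. On $\mathcal G$ we have $\delta=V'\Sigma^{-1}x-F$.

**Lemma 3.** For a regular system, the following statements hold.

(a) $\mathbb E\exp(a'\delta)\le\exp(C|a|^2)$ whenever $|a|\le c\rho^{-1/2}$.

(b) $\mathbb E|L(x)\delta|^2\le C\,\mathbb E\|L(x)\|_F^2$ for every matrix $L(x)$ whose entries are affine in $x$.

(c) If $\Sigma=I$, $a$ is a sequence of unit vectors and $b=H^{-1}a$, then $\mathbb E\{a'\delta-x'A(b)x+\operatorname{tr}A(b)\}^2\to0$.

*Proof.* Differentiation in a direction $v$, together with $Z(v)'w=Z(w)'v$, gives

$$
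\partial_vV=\Pi Z(v)G^{-1}-VZ(v)'V,\qquad \nabla(Va)=\Pi A(G^{-1}a)-VZ(Va)' .\tag{10}
$$

Also $|\nabla\chi|\le C\rho^{1/2}$, and $\nabla\chi=0$ on $\mathcal G$. Hence, almost everywhere,

$$
|\bar Va|+\|\nabla(\bar Va)\|_F\le C|a|,\qquad \|\nabla(\bar Va)\|\le C\rho^{1/2}|a|,
$$

$$
\|\partial_v\bar V\|_F\le C\rho^{1/2}(1+n^{1/2}1_{\mathcal G^c})|v| .
$$

Part (a) now follows from lemma 1.

For (b), it suffices to treat one row, written as $a(x)=a_0+Bx$. The product rule gives

$$
a(x)'\delta=\delta\{\bar Va(x)\}+\operatorname{tr}(B\bar V).
$$

By lemma 1, the first term has second moment at most $C\{\mathbb E|a(x)|^2+\|B\|_F^2\}$. The second term is odd in $x$, so it has mean 0. By the Poincaré inequality and the bound on $\partial_v\bar V$, its variance is at most $C\|B\|_F^2$. Finally, $\|B\|_F^2\le C\,\mathbb E|a(x)|^2$.

For (c), put $v(x)=\bar Va-A(b)x$. On $\mathcal G$,

$$
v=Z(G^{-1}a-b),\qquad \nabla v=\Pi A(G^{-1}a-b)-VZ'A(b)-VZ(Va)'.
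$$

Here $|G^{-1}a-b|$ is bounded on $\mathcal G$ and tends to 0 in probability. Moreover $\mathbb E\|Z'A(b)\|_F^2=\sum_k\|A(b)A_k\|_F^2\le C\rho$, and $\|VZ(Va)'\|_F^2\le C\rho$ on $\mathcal G$. The complement of $\mathcal G$ is negligible, because $\|\nabla v\|_F$ and $\mathbb E|v|^4$ are bounded. Lemma 1 gives $\mathbb E\delta(v)^2\to0$. ∎

Chernoff's bound, using (a) with $|a|^2=\log(2m)$, shows that for any $m\le n$ unit vectors $a_i$,

$$
\Pr\big(\max_i|a_i'\delta|>u\big)\le e^{-u/4}\qquad\text{for }u\ge C\{\log(2m)\}^{1/2}.\tag{11}
$$

## Appendix B: Proofs of theorem 1 and proposition 1

### B.1. Selection of covariates

We follow the argument of Zhang (2013). Let $\beta^{\rm o}$ be the ordinary least squares estimate on $\mathcal A$, with residual $r$. The coordinates of $X'r/n$ and of $\beta^{\rm o}-\beta$ are centred normal, with variance at most $\kappa^2/n$. With probability tending to 1, therefore, $|X'r/n|_\infty\le\lambda/2$ and $|\beta^{\rm o}-\beta|_\infty\le\lambda$.

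On this event, suppose that $J=J_{i-1}$ satisfies $|J\triangle\mathcal A|\le s$, and put $u=b^{(i)}-\beta^{\rm o}$. Optimality of $b^{(i)}$ and $X_{\mathcal A}'r=0$ give

$$
\frac{|Xu|^2}{2n}\le\lambda|u_{J\triangle\mathcal A}|_1-\frac\lambda2|u_{(J\cup\mathcal A)^c}|_1 .
$$

Condition (C.3) applies with the set $J\cup\mathcal A$, and yields $|u|\le2\kappa\lambda|J\triangle\mathcal A|^{1/2}$. By (C.4), every $j\in J_i\triangle\mathcal A$ has $|u_j|\ge4\kappa\lambda$. Thus $|J_i\triangle\mathcal A|\le|J\triangle\mathcal A|/4$, and induction gives $J_\ell=\mathcal A$.

We may therefore analyse steps 2–4 with $\mathcal A$ in place of $\hat{\mathcal A}$. Then $U$ is deterministic and $r=M\varepsilon$.

### B.2. Selection of neighbourhood orders

Write $\mu=\mu(\omega)$. Completing the square shows that

$$
U'\varepsilon\mid r\sim N\{-\mu,(U'\Omega U)^{-1}\},\tag{12}
$$

and that the precision operator of $r$, on the range of $M$, maps $r$ to $\Omega(r-U\mu)$. By (6), $\|M\Omega(u)M\|_F^2\ge(1-2\kappa s\rho)|u|^2$. So $r$ and the $ME_kM$ form a regular system on that range. Since $V'\Omega r=\omega$, we have on $\mathcal G$

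$$
F=\omega-\delta-V'\Omega U\mu .
$$

Define a linear map $L=L(r)$ by stacking the entries of

$$
Lu=\big(\Omega(u)U,\ \ \Omega(u)U\mu,\ \ U'\Omega(u)(r-U\mu)\big).
$$

Its entries are affine in $r$. The covariance matrices of $\mu$ and $r-U\mu$ have bounded spectral norm, so

$$
\mathbb E\|L\|_F^2\le C\sum_k\|E_kU\|_F^2\le Cs\rho .
$$

Lemma 3(b) gives $\mathbb E|L\delta|^2\le Cs\rho$. Also $\mathbb E|\mu|^2\le Cs$. As $s\rho\to0$, there is a sequence $\epsilon_n\to0$ such that, with probability tending to 1,

$$
r\in\mathcal G,\qquad \|L\|_F+|L\delta|+\rho^{1/2}|\mu|\le\epsilon_n .
$$

Work on this event. Put $d_i=\omega^{(i)}-\omega+\delta$, $\Omega_i=\Omega(\omega^{(i)})$, $\Delta_i=\Omega_i-\Omega=\Omega(d_i-\delta)$ and $\mu_i=\mu(\omega^{(i)})$. Then $|d_0|\le C|\mu|\le C\epsilon_n\rho^{-1/2}$. Iteration (4) and the identity $U'\Omega(r-U\mu)=0$ give

$$
\mu_i-\mu=(U'\Omega_iU)^{-1}U'\Delta_i(r-U\mu),\qquad d_{i+1}=V'\{\Delta_iU\mu+\Omega_iU(\mu_i-\mu)\}.
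$$

Suppose that $|d_i|\le|d_0|+1$. Then $\|\Delta_iU\|\le(\kappa\rho)^{1/2}|d_i|+|L\delta|\le1/(2\kappa)$. So $U'\Omega_iU$ is positive definite with bounded inverse, $\|\Omega_iU\|\le C$, and

$$
|\mu_i-\mu|+|d_{i+1}|\le C|L(d_i-\delta)|\le C\epsilon_n(|d_i|+1)\le\tfrac12|d_i|+C\epsilon_n .
$$

By induction this holds for every $i$. Since $|d_0|\le C\epsilon_nn^{1/2}$ and $2^\ell\ge n$, we obtain

$$
|\tilde\omega-\omega+\delta|+|\mu(\tilde\omega)-\mu|+\|(\tilde\Omega-\Omega)U\|_F=o_p(1).\tag{13}
$$

In particular $\tilde\omega_0/\omega_0\to1$ in probability. Apply identity (7), and inequality (11) to the normalized rows of $D$. By (C.4), $|\theta(\tilde\omega)-\theta|_\infty<\tau$ with probability tending to 1, and then $\hat{\mathcal B}=\mathcal B$.

Let $\beta^{\rm g}$ be the generalized least squares estimate on $\mathcal A$ that uses the true $\Omega$. Then

$$
X(\beta^{\rm g}-\beta)=U(U'\varepsilon+\mu),\qquad |X(\hat\beta-\beta^{\rm g})|=|\mu(\tilde\omega)-\mu|=o_p(1).\tag{14}
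$$

By (12), $\beta^{\rm g}_{\mathcal A}-\beta_{\mathcal A}\sim N\{0,(X_{\mathcal A}'\Omega X_{\mathcal A})^{-1}\}$, independently of $r$.

### B.3. Reduction to a stationary chain

We now analyse step 4 with $\mathcal B$ in place of $\hat{\mathcal B}$, and restrict $\omega$ to $\{0\}\cup\mathcal B$. By (12) and (13), the Kullback–Leibler divergence between the conditional laws of $x_0$ and $\varepsilon$ given $r$ is $o_p(1)$. The law of $x_0$ is therefore within $o(1)$ of $N(0,\Gamma)$ in total variation.

Since $|\omega|\le\kappa n^{1/2}$, shifting the mean of $T^*$ by $-\omega/(2n^2)$ changes the law by a further $O(n^{-1/2})$. The chain is generated from $(x_0,T^*)$ by a fixed kernel. So it suffices to study $\hat\omega$ under

$$
x_0\sim N(0,\Gamma),\qquad T^*\mid x_0\sim N\{T(x_0)-\omega/(2n^2),\,n^{-2}I\}.
$$

The joint density is now proportional to $\exp\{-\omega'T^*/2-\Psi(x_0)\}$. Hence $(x_i,T^*)$ is a stationary reversible Markov chain. Let $\mathcal P$ be its transition operator.

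### B.4. Averaging

We use two regular systems. The first is $x$ with the $E_k$, and defines $Z$, $V$, $F$, $\chi$ and $\mathcal G$. The second is $z=\Gamma^{-1/2}x$ with the $\Gamma^{1/2}E_k\Gamma^{1/2}$. Its quantities carry a superscript $\circ$ and are regarded as functions of $x$. We have $Z^\circ=\Gamma^{1/2}Z$, $H^\circ=2\mathcal I_\omega$ and $z=Z^\circ\omega$. Thus $F^\circ=\omega-\delta^\circ$ on $\mathcal G^\circ$.

Fix $k$ and put

$$
w=\chi\chi^\circ(V_k-\Gamma^{1/2}V_k^\circ).
$$

This field is bounded, and $Z'w=0$. Since $\nabla\Psi=2n^2Z(T-T^*)$, we have $w'\nabla\Psi=0$. Divergence is invariant under a linear change of coordinates, so $\operatorname{div}w=F_k-F_k^\circ$ on $\mathcal G\cap\mathcal G^\circ$.

With $x^+=x+hg$ and $g$ standard normal, define

$$
\Xi=h^{-1}g'\{w(x)+w(x^+)\},\qquad \psi(x,T^*)=\mathbb E_g\{\alpha(x,x^+)\,\Xi\}.
$$

*The average of $\psi$ is small.* The stationary law of $(x,x^+)$, weighted by $\alpha$, is symmetric, whereas $\Xi$ is antisymmetric. Also $\mathbb E\Xi^2\le Cnh^{-2}$. For every square-integrable function $\phi$ of the state, the Cauchy–Schwarz inequality gives

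$$
\langle\psi,\phi\rangle^2=\tfrac14\big(\mathbb E[\alpha\,\Xi\,\{\phi(x,T^*)-\phi(x^+,T^*)\}]\big)^2\le Cnh^{-2}\langle\phi,(I-\mathcal P)\phi\rangle .
$$

Take $\phi=\{(1+\epsilon)I-\mathcal P\}^{-1}\psi$ and let $\epsilon\downarrow0$. The spectral measure $\pi$ of $\psi$ then satisfies $\int(1-v)^{-1}\pi(\mathrm dv)\le Cnh^{-2}$. For $v\in[-1,1)$ we have $\sum_{i,j\le n_*}v^{|i-j|}\le2n_*/(1-v)$. Therefore

$$
\mathbb E\Big\{n_*^{-1}\sum_i\psi(x_i,T^*)\Big\}^2\le\frac{Cn}{n_*h^2}=\frac Cn .\tag{15}
$$

*The function $\psi$ is close to $(F_k-F_k^\circ)/2$.* Call a state good if $x\in\mathcal G\cap\mathcal G^\circ$ and $|T(x)-T^*|\le3n^{-1/2}$. By stationarity and a union bound, all $n_*+1$ states are good with overwhelming probability.

Within distance $n^{-1/2}$ of a good $x$, both cut-offs equal 1 and the singular values of $Z$ and $Z^\circ$ lie in $[c,C]$. The first two derivatives of $w$ in unit directions are bounded there, because $Z$ is linear in $x$ with $\|Z(v)\|\le C|v|$. In the same region $|\nabla\Psi|\le Cn^{3/2}$, and

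$$
\|\nabla^2\Psi\|=\|4n^2ZZ'+2n^2\Omega(T-T^*)\|\le Cn^2 .
$$

For $|g|\le2n^{1/2}$, Taylor's theorem gives

$$
\alpha=\tfrac12-\tfrac14hg'\nabla\Psi+O(h^2n^4),\qquad h\Xi=2g'w+hg'(\nabla w)g+O(h^2n^{3/2}).
$$

Larger values of $|g|$ contribute an exponentially small amount to the expectations. At a good state, therefore,

$$
\psi=\tfrac12\operatorname{div}w-\tfrac12w'\nabla\Psi+O(hn^{9/2})=\tfrac12(F_k-F_k^\circ)+O(n^{-1/2}),
$$

uniformly in $k$. Combine this with (15), and sum the squared errors over the $t+1=o(n)$ coordinates. The result is

$$
|\hat\omega-\omega+\bar\delta|=o_p(1),\qquad \bar\delta=n_*^{-1}\sum_i\delta^\circ(x_i).\tag{16}
$$

### B.5. Completion of the proof of theorem 1

By stationarity and Jensen's inequality, $\bar\delta$ satisfies the bound in lemma 3(a), and hence inequality (11). Likewise $\mathbb E|\bar\delta|^2\le C(t+1)$, by lemma 3(b). Together with (7), (14), (16) and (C.3), these bounds prove part (a). They also show that, with probability tending to 1, the errors in the active coordinates of $\hat\beta$ and $\hat\theta$ are below $\lambda$ and $\tau$ respectively. With Sections B.1 and B.2, this proves part (b).

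For a unit vector $a$, put $b=(H^\circ)^{-1}a$. When all states are good, $|T(x_i)-T(x_0)|\le6n^{-1/2}$ for every $i$. Lemma 3(c), stationarity and (16) give

$$
a'(\hat\omega-\omega)=-b'\{T(x_0)-\mathbb ET(x_0)\}+o_p(1).
$$

The leading term is a centred quadratic form in a standard normal vector. Its variance is $2b'H^\circ b=a'\mathcal I_\omega^{-1}a\in[c,C]$, and its matrix has spectral norm $O(\rho^{1/2})$. After diagonalization, Lyapunov's theorem shows that it is asymptotically normal.

Identity (7) transfers this limit to every contrast of $\hat\gamma_1$. With the true supports substituted, $\hat\gamma_1$ depends only on $r$ and the auxiliary random variables, so it is independent of $\beta^{\rm g}$. Expression (14) now gives part (c). ∎

### B.6. Proof of proposition 1

The regression block is covered by $\|U'(\tilde\Omega-\Omega)U\|=o_p(1)$, which follows from (13).

Let $B$ be any deterministic sequence of matrices with bounded Frobenius norm. By (6), (13) and lemma 3(b), $\|(\tilde\Omega-\Omega)B\|_F=o_p(1)$. Consider the bounded continuous complex functions $\phi$ for which $\|\{\phi(\tilde\Omega)-\phi(\Omega)\}B\|_F=o_p(1)$ for all such $B$. They form a uniformly closed algebra. It contains the constants and, by the resolvent identity, the functions $v\mapsto(v\pm\mathrm i)^{-1}$. By the Stone–Weierstrass theorem it contains $f$, which has equal limits at $\pm\infty$.

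Taking $B=\Omega(u)$ gives $|(\hat{\mathcal I}_\omega-\mathcal I_\omega)u|=o_p(1)$ for every bounded deterministic $u$. Since $\hat{\mathcal I}_\omega\succeq cI$, the same holds for the inverses. Finally, $n^{1/2}\|\hat D-D\|=o_p(1)$ by theorem 1(a). ∎

## Appendix C: Proof of theorem 2

Pass to a subsequence along which $\Lambda_n$ is bounded away from 0. Let $S=\Omega(u)$, with $|u|=1$, attain $\Lambda_n$, and put $\omega^\dagger=\omega+u$. Then $\|S\|\to0$ and $|\gamma(\omega^\dagger)-\gamma|=O(n^{-1/2})=o(\tau)$. So $\omega^\dagger$ has the same support as $\omega$ and satisfies (C.2) and (C.4).

Let $\tilde S=\Gamma^{1/2}S\Gamma^{1/2}$, and let $\tilde M$ project onto the orthogonal complement of the columns of $\Omega^{1/2}U$. Along a further subsequence,

$$
u'\mathcal I_\omega u=\tfrac12\|\tilde S\|_F^2\to d^2,\qquad \tfrac12\|\tilde M\tilde S\tilde M\|_F^2\to d_*^2,
$$

with $d,d_*\ge0$. We have $d_*<d$, because

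$$
\|\tilde S\|_F^2-\|\tilde M\tilde S\tilde M\|_F^2\ge\|\tilde S(I-\tilde M)\|_F^2=\|\Gamma^{1/2}SU(U'\Omega U)^{-1/2}\|_F^2\ge\Lambda_n^2/\kappa^2 .
$$

Suppose that an estimator satisfies (c) along all the stated sequences. At $\omega$ and at $\omega^\dagger$, the convergence is then uniform over the admissible $\beta$.

Take the contrast $a=(D')^{-1}\mathcal I_\omega u$ of $\gamma_1$. By (7), its values at the two points differ by $d^2+o(1)$. Its oracle variance is $d^2+o(1)$ at both, since $n^{1/2}D$ and $\mathcal I_\omega$ change by $o(1)$ in spectral norm. Thresholding its estimate at the midpoint gives a test of $\omega$ against $\omega^\dagger$. The two error probabilities of this test sum to $2\Phi(-d/2)+o(1)$, uniformly in $\beta$.

Now give $\beta_{\mathcal A}$ the prior $N(0,v_nI)$ under both hypotheses. For fixed $n$, as $v_n\to\infty$, the prior probability that $\beta$ is admissible tends to 1. Under either hypothesis, the law of $(r,U'y)$ also approaches that of $(r,U'X\beta)$ in total variation. Choose $v_n$ so large that both errors are $o(1)$. Then the total variation distance between the two mixtures is, up to $o(1)$, that between the two laws of $r$.

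Observing $r$ is equivalent to observing $\tilde M\Omega^{1/2}y$. On the range of $\tilde M$, its covariance is the identity under $\omega$ and $\tilde M(I+\tilde S)^{-1}\tilde M$ under $\omega^\dagger$. The difference has spectral norm $o(1)$ and squared Frobenius norm $2d_*^2+o(1)$. By diagonalization, the log-likelihood ratio is asymptotically $N(\mp d_*^2/2,d_*^2)$ under the two hypotheses.

The Neyman–Pearson lemma shows that the error probabilities of any test sum to at least $2\Phi(-d_*/2)+o(1)$. This contradicts $d_*<d$. ∎

## Appendix D: Proof of theorem 3

Suppose that a sequence of local maximizers satisfies (a)–(c). Denote its natural parameter, precision and covariance by $\hat\omega$, $\hat\Omega$ and $\hat\Gamma$. Work on the event in (b), and restrict all vectors to $\{0\}\cup\mathcal B$. By (a) and (7),

$$
\hat\omega_0/\omega_0=1+o_p(1),\qquad |\hat\omega-\omega|=O_p(t^{1/2}),\qquad \|\hat D\|=O_p(n^{-1/2}).
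$$

Put $\xi=T(\varepsilon)-\mathbb ET(\varepsilon)$. The first-order conditions are

$$
\operatorname{tr}\{E_k(\hat\Gamma-\Gamma)\}=\xi_k+\zeta_k,\tag{17}
$$

where $\zeta$ is twice the gradient of the penalty with respect to $\omega$. The tuning condition gives $|\zeta|=o_p(t^{1/2})$. The penalty is unchanged when $\omega$ is rescaled, so $\hat\omega'\zeta=0$. Hence $\omega'\zeta=(\omega-\hat\omega)'\zeta=o_p(t)$.

We need two facts about $\xi$. First, its covariance matrix is $4\mathcal I_\omega$, so $\mathbb E|\xi|^2\ge ct$. The Poincaré inequality and lemma 2 give $\operatorname{var}|\xi|\le C\,\mathbb E\|Z(\varepsilon)\|^2\le C$. Thus $|\xi|^2\ge ct$ with probability tending to 1.

Second, let $\varepsilon^*$ be an independent copy of $\varepsilon$. Given $\varepsilon$, the matrix $\Omega\{Z(\varepsilon)'\varepsilon^*\}$ is a Gaussian series with variance parameter at most $C\rho\|Z(\varepsilon)\|^2$. Symmetrization as in lemma 2, followed by inequality (8), gives

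$$
\mathbb E\|\Omega(\xi)\|\le2\,\mathbb E\|\Omega\{Z(\varepsilon)'\varepsilon^*\}\|\le C\{\rho\log(2n)\}^{1/2}\to0 .
$$

Let $\varphi_i$ be the eigenvalues of $\Omega^{1/2}\hat\Gamma\Omega^{1/2}$, and put

$$
\mathcal J=\operatorname{tr}(\Gamma\hat\Omega)+\operatorname{tr}(\Omega\hat\Gamma)-2n=\sum_i(\varphi_i-1)^2/\varphi_i .
$$

Write $Y=\Gamma^{1/2}\Omega(\xi)\Gamma^{1/2}$ in the corresponding eigenbasis. Multiply (17) by $\xi_k$ and sum over $k$. Separating the terms with $\varphi_i\le2$ from those with $\varphi_i>2$ gives

$$
|\xi|^2+\xi'\zeta=\sum_iY_{ii}(\varphi_i-1)\le\kappa|\xi|(2\mathcal J)^{1/2}+2\|Y\|\mathcal J .
$$

Since $\|Y\|=o_p(1)$, it follows that $\mathcal J\ge ct$ with probability tending to 1.

Next multiply (17) by $\omega_k$ and sum. This gives

$$
\operatorname{tr}\{\Gamma(\hat\Omega-\Omega)\}=\mathcal J-\omega'\xi-\omega'\zeta .
$$

Here $\omega'\xi=\varepsilon'\Omega\varepsilon-n=O_p(n^{1/2})=o_p(t)$. So the right-hand side exceeds $ct$ with probability tending to 1.

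The left-hand side is $a'(\hat\omega-\omega)$ for the deterministic vector with entries $a_k=\operatorname{tr}(\Gamma E_k)$, and $|a|\le\kappa n^{1/2}$. By (c) and (7) it is $O_p(n^{1/2})$. This contradicts $t/n^{1/2}\to\infty$. Taking $\zeta=0$ covers maximum likelihood in the true submodel. ∎
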